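\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Local Stability Conditions for Systems with
Neural Network Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single short proof is given for the two theorems of Yin, Seiler and
Arcak on discrete-time systems with neural network controllers. The
theorems assume local sector bounds on the activation functions, a hard
integral quadratic constraint (IQC) on any perturbation of the linear
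plant, and feasibility of certain matrix inequalities. They conclude
local asymptotic stability and place an ellipsoid inside the region of
attraction (ROA). The proof consists of one telescoping identity, one
$2\times2$ determinant and one induction. It bounds the energy of the
state, and both conclusions are read off from this bound. No Schur
complement, matrix inverse, ellipsoid containment lemma or Lyapunov
theorem is used. A scalar example shows that, with perturbations, the
hypotheses imply neither decrease at each step nor a uniform rate of
convergence.
\end{abstract}

\section{Introduction}

Quadratic constraints (QCs) are a standard way to certify feedback
systems that contain a neural network (NN). The activation functions
are separated from the linear part of the network and bounded by
sectors \cite{Fazlyab}. Global sectors are often too wide to certify an
unstable plant, so local ones are used. This creates a difficulty in
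the analysis: the sectors hold only while the state is near the
equilibrium, and they are also what keeps it there.

Yin, Seiler and Arcak \cite{YSA} give linear matrix inequalities (LMIs)
that certify local stability and an ellipsoidal subset of the region of
attraction (ROA). Their Theorem~1 treats a linear time-invariant (LTI)
plant. Its proof takes a Schur complement, applies an ellipsoid
containment lemma from \cite{Hindi} and a lemma on sector QCs, proves
invariance by induction, and invokes a Lyapunov theorem. Their
Theorem~2 adds a perturbation described by a hard integral quadratic
constraint (IQC) \cite{MR}. It has a second proof, which reuses the
containment step and sums a dissipation inequality. That proof deduces
invariance from the sign of the sector terms. The sign itself depends
on invariance, so a further induction is left to the reader.

This paper proves both theorems, with no added hypothesis, by one
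argument. There are three simplifications. First, the containment LMI
is evaluated at the current state only. This turns it into a $2\times2$
matrix, whose determinant replaces the Schur complement and the
containment lemma. Second, the dissipation LMI is summed as an
identity, valid for every solution, before any constraint is applied.
The dependence between sectors and invariance then becomes a brief
induction on the signs of the terms. Third, stability and attraction
both follow from one bound on the energy of the state. Thus no Lyapunov
theorem is needed, positive definiteness of the Lyapunov matrix is
never used, and the nominal case needs no proof of its own.

The contribution is this economy; the tools are classical. Summing a
storage function against a hard IQC belongs to dissipativity theory
\cite{Willems,Seiler} and is how \cite[Theorem~2]{YSA} obtains
convergence. The induction adapts the one in \cite[Theorem~1]{YSA}, and
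is the discrete form of the first-exit argument used with local QCs in,
e.g., \cite{Kalur}. The determinant step is the Cauchy--Schwarz
inequality for a semidefinite form. Regional analysis with dynamic
multipliers is developed in \cite{Fetzer} and, for NNs, in
\cite{Pauli}. Among later works, \cite{YSJA} restates the nominal
theorem and refers to \cite{YSA} for its proof. The closest short
argument is in \cite{JSA}, which also evaluates LMIs directly on
signals. It assumes QCs that hold at each time step and uses separate
conditions for invariance and dissipation. The work \cite{Wang} allows
hard incremental IQCs but uses global slope bounds. The proof below
handles local sectors and hard IQCs together.

Section~\ref{sec:nom} describes the controller and states the nominal
theorem. Section~\ref{sec:rob} states the robust theorem and gives the
proof. Section~\ref{sec:ex} contains an example.

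\emph{Notation:} $\mathbb{S}^n$ and $\mathbb{S}^n_+$ are the symmetric
and the positive semidefinite $n\times n$ matrices. The symbols
$\prec,\succeq$ refer to definiteness, while $\le$ and $|\cdot|$ act on
vectors entry by entry. The Euclidean norm and its induced norm are
written $\norm{\cdot}$, and $(a,b)$ is the column obtained by stacking
$a$ and $b$. A sum over $k<T$ starts at $k=0$ and is zero if $T=0$. For
$P\in\mathbb{S}^n_+$, let
\begin{align*}
\mathcal{E}(P,x_*):=\{x\in\R^n:(x-x_*)^\top P(x-x_*)\le1\}.
\end{align*}
This set is a neighborhood of $x_*$. A star marks an equilibrium value
and a tilde the deviation from it, as in $\tilde x:=x-x_*$.

\section{Nominal Stability Analysis}\label{sec:nom}

\subsection{Problem Formulation}

The plant has state $x(k)\in\R^{n_G}$, input $u(k)\in\R^{n_u}$ and
dynamics
\begin{align}\label{eq:nom}
x(k+1)=A_Gx(k)+B_Gu(k).
\end{align}
At each time the controller computes $u$ from $w^0:=x$ by
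\begin{subequations}\label{eq:nn}
\begin{align}
v^j&=W^jw^{j-1}+b^j,\quad w^j=\varphi(v^j),\quad 1\le j\le\ell,\\
u&=W^{\ell+1}w^\ell+b^{\ell+1}.
\end{align}
\end{subequations}
Here $v^j,w^j\in\R^{n_j}$, and the activation $\varphi:\R\to\R$ acts on
each entry. Write $v:=(v^1,\ldots,v^\ell)$ and
$w:=(w^1,\ldots,w^\ell)$, both in $\R^{n_\phi}$. Fix an equilibrium,
that is, a constant solution $(x_*,u_*,v_*,w_*)$ of
\eqref{eq:nom}--\eqref{eq:nn}.

\begin{definition}\label{def:roa}
The ROA consists of the initial states from which every solution
satisfies $x(k)\to x_*$. The equilibrium is locally asymptotically
stable if the ROA is a neighborhood of $x_*$ and, for each
$\epsilon>0$, every solution with $\norm{\tilde x(0)}$ small enough
satisfies $\sup_k\norm{\tilde x(k)}\le\epsilon$.
\end{definition}

\subsection{NN Representation}

Subtracting the equilibrium from \eqref{eq:nn} cancels the biases:
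\begin{align}\label{eq:N}
\tilde u=N_{ux}\tilde x+N_{uw}\tilde w,\qquad
\tilde v=N_{vx}\tilde x+N_{vw}\tilde w.
\end{align}
Here $N_{ux}=0$, $N_{uw}=[\,0\ \cdots\ 0\ \ W^{\ell+1}]$ and
$N_{vx}=(W^1,0,\ldots,0)$. The matrix $N_{vw}$ has $W^2,\ldots,W^\ell$
on its first block subdiagonal and zeros elsewhere. In particular
$\tilde v^1_i=W^1_i\tilde x$, where $W^1_i$ is row $i$ of $W^1$.

\subsection{Quadratic Constraints}

Choose a bound $\bar v^1\ge v^1_*$ for the first layer and set
$\delta:=\bar v^1-v^1_*$. Both theorems assume that vectors
$\alpha,\beta\in\R^{n_\phi}$ with the following property are given.

\begin{property}\label{prop:sector}
For every $x$ with $|\tilde v^1|\le\delta$, the signals in
\eqref{eq:nn} satisfy
\begin{align*}
(\beta_i\tilde v_i-\tilde w_i)(\tilde w_i-\alpha_i\tilde v_i)\ge0,
\qquad i=1,\ldots,n_\phi.
\end{align*}
\end{property}

The hypothesis in \cite[Property~1]{YSA} is that the $i$th inequality
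holds for all $v_i$ in an interval, constructed to contain every value
that $v_i$ takes when $|\tilde v^1|\le\delta$. It therefore implies
Property~\ref{prop:sector}. The sectors enter the LMIs through
\begin{align*}
\Psi_\phi&:=\bmat{\diag(\beta)&-I\\-\diag(\alpha)&I},\\
M_\phi(\lambda)&:=\bmat{0&\diag(\lambda)\\ \diag(\lambda)&0},
\qquad\lambda\in\R^{n_\phi}.
\end{align*}

\subsection{Lyapunov Condition}

\begin{theorem}[{\cite[Theorem~1]{YSA}}]\label{thm:nom}
Let Property~\ref{prop:sector} hold at an equilibrium of
\eqref{eq:nom}--\eqref{eq:nn}, and set
\begin{align*}
R_V:=\bmat{I&0\\N_{ux}&N_{uw}},\qquad
R_\phi:=\bmat{N_{vx}&N_{vw}\\0&I}.
\end{align*}
Suppose that $P\in\mathbb{S}^{n_G}_+$ and $\lambda\ge0$ satisfy
\begin{align*}
&R_V^\top\bmat{A_G^\top PA_G-P&A_G^\top PB_G\\
B_G^\top PA_G&B_G^\top PB_G}R_V\\
&\qquad+R_\phi^\top\Psi_\phi^\top M_\phi(\lambda)\Psi_\phi R_\phi
\prec0,\\
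&\bmat{\delta_i^2&W^1_i\\W_i^{1\top}&P}\succeq0,\qquad i=1,\ldots,n_1.
\end{align*}
Then (i) $x_*$ is locally asymptotically stable, and (ii)
$\mathcal{E}(P,x_*)$ is contained in the ROA.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:rob} below with $B_{G2}=B_G$ and with the
signals $p,q,\psi,r$ absent, i.e., of dimension zero. The IQC then
reads $0\ge0$, $P_x=P$, and \eqref{eq:lmi} becomes the LMIs above.
\end{proof}

\section{Robust Stability Analysis}\label{sec:rob}

\subsection{Problem Formulation}

Keep the controller \eqref{eq:nn} and replace \eqref{eq:nom} by
\begin{subequations}\label{eq:unc}
\begin{align}
x(k+1)&=A_Gx(k)+B_{G1}q(k)+B_{G2}u(k),\\
p(k)&=C_Gx(k)+D_{G1}q(k)+D_{G2}u(k),\\
q&=\Delta(p),
\end{align}
\end{subequations}
where $\Delta$ belongs to a set $\mathcal{S}$ of causal operators on
sequences. Fix an equilibrium $(x_*,u_*,v_*,w_*,p_*,q_*)$ common to all
$\Delta\in\mathcal{S}$. In \cite[Theorem~2]{YSA} it is the origin; we
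leave it arbitrary so that Theorem~\ref{thm:nom} is included. The
\emph{robust ROA} is the intersection of the ROAs over
$\Delta\in\mathcal{S}$. As in \cite{YSA}, existence of solutions for
all $k\ge0$ is part of the model. The proof applies to each solution
and does not need uniqueness.

\subsection{Integral Quadratic Constraints}

Let $M_\Delta$ be a symmetric matrix, and let $\Psi_\Delta$ be the
filter with initial state $\psi(0)=0$ and dynamics
\begin{align*}
\psi(k+1)&=A_\Psi\psi(k)+B_{\Psi1}\tilde p(k)+B_{\Psi2}\tilde q(k),\\
r(k)&=C_\Psi\psi(k)+D_{\Psi1}\tilde p(k)+D_{\Psi2}\tilde q(k).
\end{align*}

\begin{definition}
The operator $\Delta$ satisfies the hard IQC $(\Psi_\Delta,M_\Delta)$
if, whenever $q=\Delta(p)$,
\begin{align}\label{eq:iqc}
\sum_{k<T}r(k)^\top M_\Delta r(k)\ge0\qquad\text{for all }T\ge0.
\end{align}
\end{definition}

\subsection{Lyapunov Condition}

The joint state $\zeta:=(\tilde x,\psi)\in\R^{n_\zeta}$ of plant and
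filter obeys
\begin{align}\label{eq:ext}
\bmat{\zeta(k+1)\\r(k)}=\bmat{\mathcal{A}\\ \mathcal{C}}\zeta(k)
+\bmat{\mathcal{B}\\ \mathcal{D}}\bmat{\tilde q(k)\\ \tilde u(k)},
\end{align}
where substitution for $\tilde p$ gives
\begin{align*}
\mathcal{A}&=\bmat{A_G&0\\B_{\Psi1}C_G&A_\Psi},\qquad
\mathcal{C}=\bmat{D_{\Psi1}C_G&C_\Psi},\\
\mathcal{B}&=\bmat{B_{G1}&B_{G2}\\
B_{\Psi1}D_{G1}+B_{\Psi2}&B_{\Psi1}D_{G2}},\\
\mathcal{D}&=\bmat{D_{\Psi1}D_{G1}+D_{\Psi2}&D_{\Psi1}D_{G2}}.
\end{align*}
Append zero columns for $\psi$ to form $N_{u\zeta}:=[N_{ux}\ \,0]$,
$N_{v\zeta}:=[N_{vx}\ \,0]$ and $\mathcal{W}^1_i:=[W^1_i\ \,0]$. From
now on,
\begin{align*}
R_V:=\bmat{I&0&0\\0&0&I\\N_{u\zeta}&N_{uw}&0},\quad
R_\phi:=\bmat{N_{v\zeta}&N_{vw}&0\\0&I&0},
\end{align*}
with columns partitioned according to $z:=(\zeta,\tilde w,\tilde q)$.

\begin{theorem}[{cf.\ \cite[Theorem~2]{YSA}}]\label{thm:rob}
Let Property~\ref{prop:sector} hold at the equilibrium of \eqref{eq:nn}
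and \eqref{eq:unc}, and let every $\Delta\in\mathcal{S}$ satisfy the
hard IQC $(\Psi_\Delta,M_\Delta)$. Suppose that
$P\in\mathbb{S}^{n_\zeta}_+$ and $\lambda\ge0$ satisfy
\begin{subequations}\label{eq:lmi}
\begin{align}
&R_V^\top\bmat{\mathcal{A}^\top P\mathcal{A}-P&
\mathcal{A}^\top P\mathcal{B}\\
\mathcal{B}^\top P\mathcal{A}&\mathcal{B}^\top P\mathcal{B}}R_V
\nonumber\\
&\qquad+R_\phi^\top\Psi_\phi^\top M_\phi(\lambda)\Psi_\phi R_\phi
\nonumber\\
&\qquad+R_V^\top\bmat{\mathcal{C}&\mathcal{D}}^\top M_\Delta
\bmat{\mathcal{C}&\mathcal{D}}R_V\prec0,\label{eq:diss}\\
&\bmat{\delta_i^2&\mathcal{W}^1_i\\ \mathcal{W}_i^{1\top}&P}\succeq0,
\qquad i=1,\ldots,n_1.\label{eq:box}
\end{align}
\end{subequations}
Write $-Q$ for the left side of \eqref{eq:diss}, $\mu>0$ for the least
eigenvalue of $Q$, and $P_x$ for the leading $n_G\times n_G$ block of
$P$. Then, for every $\Delta\in\mathcal{S}$, each solution with
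$x(0)\in\mathcal{E}(P_x,x_*)$ satisfies
\begin{align}\label{eq:energy}
\mu\sum_{k=0}^\infty\norm{\tilde x(k)}^2
\le\tilde x(0)^\top P_x\,\tilde x(0).
\end{align}
In particular, (i) $x_*$ is locally asymptotically stable for every
$\Delta\in\mathcal{S}$, and (ii) $\mathcal{E}(P_x,x_*)$ is contained in
the robust ROA.
\end{theorem}

\begin{proof}
Along such a solution, define the sequences
\begin{align*}
V:=\zeta^\top P\zeta,\qquad
s:=2\sum_{i=1}^{n_\phi}\lambda_i
(\beta_i\tilde v_i-\tilde w_i)(\tilde w_i-\alpha_i\tilde v_i).
\end{align*}
Since $\psi(0)=0$, we have $V(0)=\tilde x(0)^\top P_x\tilde x(0)\le1$.

By \eqref{eq:N}, $R_Vz=(\zeta,\tilde q,\tilde u)$ and
$R_\phi z=(\tilde v,\tilde w)$. Hence, by \eqref{eq:ext}, the three
quadratic forms in \eqref{eq:diss} take the values $V(k+1)-V(k)$,
$s(k)$ and $r(k)^\top M_\Delta r(k)$ at $z(k)$. Summing over $k<T$
gives, for every $T\ge0$, the identity
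\begin{align}\label{eq:id}
V(0)=V(T)+\sum_{k<T}s+\sum_{k<T}r^\top\!M_\Delta r
+\sum_{k<T}z^\top\!Qz.
\end{align}

Multiply \eqref{eq:box} by
$\left[\begin{smallmatrix}1&0\\0&\zeta(T)\end{smallmatrix}\right]$ on
the right and by its transpose on the left, and take the determinant:
\begin{align}\label{eq:det}
\bmat{\delta_i^2&\tilde v^1_i(T)\\ \tilde v^1_i(T)&V(T)}\succeq0,
\quad\text{so}\quad \tilde v^1_i(T)^2\le\delta_i^2\,V(T).
\end{align}

Suppose that $|\tilde v^1(k)|\le\delta$ for all $k<T$, which is vacuous
for $T=0$. The three sums in \eqref{eq:id} are then nonnegative, by
Property~\ref{prop:sector}, by \eqref{eq:iqc} and by $Q\succ0$,
respectively. Thus $V(T)\le1$, and \eqref{eq:det} gives
$|\tilde v^1(T)|\le\delta$. By induction, the three sums are
nonnegative for every $T$. So is $V(T)$, and therefore the last sum is
at most $V(0)$. As $z^\top Qz\ge\mu\norm{\tilde x}^2$, this proves
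\eqref{eq:energy}.

The terms of a convergent series tend to zero, which gives (ii). Each
term is at most the whole sum, so
$\norm{\tilde x(k)}^2\le\mu^{-1}\norm{P_x}\norm{\tilde x(0)}^2$ for all
$k$. Since $\mathcal{E}(P_x,x_*)$ is a neighborhood of $x_*$, this and
(ii) give (i).
\end{proof}

\begin{remark}
Theorem~2 of \cite{YSA} is the case in which $P\succ0$ and the
equilibrium is the origin, so that $\delta=\bar v^1$. The invariance
property $\zeta(k)\in\mathcal{E}(P,0)$ noted in its proof is the bound
$V(T)\le1$ above. Boundedness of $\Delta$ and stability of $A_\Psi$,
both assumed in \cite{YSA}, were not used.
\end{remark}

\begin{remark}
The proof uses the inequality in \eqref{eq:iqc} at horizon $T$ only
after $|\tilde v^1(k)|\le\delta$ is known for all $k<T$.
Theorem~\ref{thm:rob} therefore remains true if the IQC is local, in
the sense that along solutions it holds only for such horizons.
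\end{remark}

\section{Example}\label{sec:ex}

One might hope to shorten the proof further by showing that $V$
contracts at each step. The following system rules this out. Let
\begin{align*}
x(k+1)=\tfrac32x(k)+u(k)+q(k),\qquad p(k)=x(k),
\end{align*}
with the one-neuron controller $v=x$, $w=\tanh v$, $u=-2w$ and the
equilibrium at the origin. Let $\mathcal{S}$ consist of the causal
operators that satisfy \eqref{eq:iqc} with $r=(p,q)$ and
$M_\Delta=\diag(\tfrac14,-4)$. The filter has no state. Stability is at
best local, because for $\Delta=0$ we have
$x(k+1)-4\ge\tfrac32(x(k)-4)$.

The function $\tanh$ is odd, is concave on $[0,1]$, and satisfies
$\tanh'(0)=1$ and $\tanh1>\tfrac12$. Hence Property~\ref{prop:sector}
holds with $\delta=1$, $\alpha=\tfrac12$ and $\beta=1$. Take $P=1$,
which satisfies \eqref{eq:box}, and $\lambda=4$. With
$e:=\tfrac32x-2w$ we find $s=\tfrac12x^2-2e^2$ and
\begin{align*}
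z^\top Qz&=x^2-(e+q)^2-s-\tfrac14x^2+4q^2\\
&=\tfrac14x^2+(e-q)^2+2q^2.
\end{align*}
This form is positive definite in $z=(x,w,q)$. By
Theorem~\ref{thm:rob}, the robust ROA contains $[-1,1]$.

Now fix an integer $d\ge3$. Define $\Delta\in\mathcal{S}$ by
$q(d)=p(0)/4$ and $q(k)=0$ for $k\ne d$, and start from $x(0)=1$. For
$|x|\le1$ the inequality $s\ge0$ says that $|e|\le|x|/2$. Consequently
\begin{align*}
|x(d)|\le2^{-d}\le\tfrac18,\qquad
|x(d+1)|\ge\tfrac14-2^{-d-1}\ge\tfrac3{16}.
\end{align*}
Thus $V(d+1)>V(d)$. Since $d$ is arbitrary, no rate of convergence
holds uniformly over $\mathcal{S}$, although the energy bound
\eqref{eq:energy} does.

\end{document}
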